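# The Multisecretary Problem: Short Proofs for the Spectrum of Achievable Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multisecretary problem, $T$ candidates with i.i.d. abilities in $[0,1]$ arrive one at a time, and at most $B$ can be hired. Besbes, Kanoria and Kumar showed that when the ability distribution has gaps, the achievable regret is $T^{\frac12-\frac1{2(1+\beta)}}$ up to logarithmic factors, where $\beta$ measures how thin the distribution may be. We give short, self-contained proofs of both halves of this result, with explicit constants. First, we write regret as an integral of the regrets of zero-one problems and prove one counting inequality for two such problems. Integrating it gives the lower bound for every $\beta\ge0$, including the logarithmic case that was previously quoted from other work. Second, we derive the full guarantee for their Conservativeness with respect to Gaps (CwG) policy from one sample-path inequality. The counting inequality also gives a short proof of a recent result of Zhang, that the logarithmic factors in this guarantee are necessary.

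## 1. Introduction

A seller with limited stock must often answer each request before seeing the next. The multisecretary problem is the basic model of this situation. Its *regret*, the expected loss against the best selection in hindsight, measures the cost of not knowing future demand.

Regret is bounded when there are finitely many types (Arlotto and Gurvich 2019), and logarithmic for uniformly distributed types (Lueker 1998, Bray 2024). Besbes, Kanoria and Kumar (2024), henceforth BKK, placed these cases in a family of clustered distributions indexed by $\beta\ge0$. Their main result determines the regret exponent across this family. It consists of a lower bound for all policies (their Theorem 1) and an upper bound for the CwG policy (their Theorem 2). Each half has a long proof, which prompts two questions. *(i) Does a single elementary argument give both the logarithmic and the polynomial lower bounds? (ii) How little does one need to know about the hindsight solution to analyze CwG?*

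We answer both, and then apply the first answer to the logarithmic factors.

*(i) Lower bound.* We cut the abilities at a quantile $q$ and let $R(q)$ be the regret in the resulting zero-one problem. A counting argument shows that $R(\frac12-u)+R(\frac12+u)$ is at least of order $1/u$ for every policy. The distribution enters only when this inequality is integrated. The proof in BKK uses a six-interval partition, eight events, four lemmas and the Berry–Esseen theorem, and cites Bray (2024) for $\beta=0$. Ours uses one lemma and covers all $\beta\ge0$.

*(ii) Upper bound.* Except with small probability, CwG can lose only on a candidate who falls in a short window, and this window is fixed before the candidate arrives. The probability of that event is at most the window's length. BKK instead compute the probability of a mistake conditionally on two hindsight order statistics. This produces a random denominator, which they control by a case analysis on the budget. That conditioning, the case analysis and their four helper lemmas are replaced here by inequality (8).

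*(iii) Logarithmic factors.* The lemma behind (i), together with the loss at the gap itself, shows that the upper bound has the exact order in $T$.

### 1.1. Related Literature

The distribution class, the hard instances and the CwG policy are all due to BKK. Our contribution lies in the proofs.

Writing regret as a sum of one-period losses is the compensated coupling of Vera and Banerjee (2021), which BKK also use. We follow Bray (2024) in expressing each loss through an order statistic of the future arrivals alone. His treatment of the uniform distribution is the closest precedent for our upper bound. Jiang, Ma and Zhang (2022), Chen and Wang (2025) and Zhang (2026b) prove related upper bounds for other policies, in the more demanding setting of several resources.

The closest precedent for our lower bound is an example of Kleinberg, reported as Lemma 1 of Arlotto and Gurvich (2019). It has three types, with mass of order $u$ on the middle type, and forces regret of order $1/u$ at horizon $\lceil u^{-2}\rceil$. We prove a bound of this kind at every horizon $T\ge16u^{-2}$, so that all scales $u$ can be added within one instance. The layer-cake formula that adds them is standard. Splitting the horizon in two appears in both BKK and Bray. Bray's logarithmic lower bound also uses the structure of the optimal policy, a coupling, and control of the budget process, none of which is needed here.

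Zhang (2026a) first proved that the logarithmic factors are necessary, by constructing certificates for the Bellman recursion. Proposition 1 recovers this conclusion for the instances of BKK. It shifts the budget by order $\sqrt{T\log T}$, as Zhang does for $\beta>0$. Zhang's results also allow unequal cluster masses and, for $\beta=0$, hold at the unshifted budget.

**Organization of the paper.** Section 2 sets up the model. Sections 3 and 4 state and discuss the lower and upper bounds, and Section 5 concludes. Complete proofs of the two main theorems are in Appendices A and B.

## 2. Model

Abilities $\theta_1,\dots,\theta_T$ are drawn independently from a known distribution $F$ on $[0,1]$. An online policy $\pi$, possibly randomized, hires or rejects each candidate on arrival and makes at most $B\in\{1,\dots,T\}$ hires. We write $\mathrm{Regret}(B,T;\pi)$ for the expected sum of the $B$ largest abilities minus the expected total ability hired.

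Let $Q(q)=\inf\{v:F(v)\ge q\}$. We represent the abilities as $\theta_t=Q(X_t)$, where the *quantiles* $X_t$ are independent and uniform on $(0,1)$. Policies may observe $X_t$. This gives them no extra power, since they can generate it by sampling uniformly from $[F(\theta_t^-),F(\theta_t)]$.

Let $B_t$ be the budget left just before candidate $t$ arrives. It is independent of $X_t,\dots,X_T$. Logarithms are natural, and throughout
$$\alpha=\frac1{1+\beta}\in(0,1].$$

We use Hoeffding's (1963) inequality in the following form. If $N$ is binomial with $m$ trials and $x\ge0$, then each of $\mathbb P(N\ge\mathbb EN+x)$ and $\mathbb P(N\le\mathbb EN-x)$ is at most $e^{-2x^2/m}$.

## 3. Limits on the Performance of Online Policies

### 3.1. Clustered Distributions

**Definition 1 (BKK).** Let $\beta\ge0$, $\varepsilon_0\in(0,1]$ and $\delta\in[0,1]$. The distribution $F$ is *$(\beta,\varepsilon_0,\delta)$-clustered*, with constant $L\ge0$, if there are points $0=q_0<q_1<\dots<q_{n+1}=1$ such that for each $i=1,\dots,n+1$:

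- (a) $|Q(q)-Q(q')|\le L|q-q'|^\alpha+\delta$ for all $q,q'\in(q_{i-1},q_i]$;
- (b) $q_i-q_{i-1}\ge\varepsilon_0$.

We call $q_1,\dots,q_n$ the *gap quantiles*.

**Example 1 (The bimodal distributions of BKK).** Let $F_\beta$ be the distribution with
$$Q\left(\tfrac12\pm u\right)=\frac12\pm\frac{1+(2u)^\alpha}{4},\qquad 0<u<\tfrac12 .$$
It puts no mass on $(\frac14,\frac34)$. Since $|x^\alpha-y^\alpha|\le|x-y|^\alpha$, it is $(\beta,\frac12,0)$-clustered with $q_1=\frac12$ and $L=\frac12$.

### 3.2. Lower Bound on Regret

**Theorem 1 (Lower bound).** *Let $\beta\ge0$, $F=F_\beta$, $T\ge2^{24}$ and $B=\lfloor T/2\rfloor$. Every online policy $\pi$ satisfies*
$$\mathrm{Regret}(B,T;\pi)\ge\begin{cases}\dfrac{2^{-13}}{1+\beta}\,T^{\frac12-\frac1{2(1+\beta)}},&\beta>0,\\[2mm] 2^{-13}\log T,&\beta=0.\end{cases}$$

*Discussion of Theorem 1.* This is Theorem 1 of BKK with explicit constants. To see why it holds, stop the process when $m$ candidates remain. Whatever budget is left, it differs by order $\sqrt m$ from the number of remaining candidates above the median. Only about $2um$ of those $m$ candidates have quantiles within $u$ of $\frac12$.

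When $m$ is a small multiple of $u^{-2}$, these are too few to absorb the difference. The policy must then reject candidates above $\frac12+u$, or fail to fill its positions with candidates above $\frac12-u$. The loss is of order $1/u$. Integrating against $Q$ gives order $\alpha\int u^{\alpha-2}\,du$ over $u\gtrsim T^{-1/2}$, which is logarithmic for $\beta=0$ and polynomial for $\beta>0$. Appendix A gives the proof.

## 4. Near-Optimal Performance of CwG

### 4.1. The Policy

At time $t$, let $\tau=T-t+1$ be the number of candidates left. Define the certainty-equivalent threshold, a radius and a window by
$$c_t=1-\frac{B_t}{\tau},\qquad r_\tau=\sqrt{\frac{2\log\tau}{\tau}},\qquad W_t=[c_t-r_\tau,\;c_t+r_\tau].$$
Let $\tau_0=\min\{T,\lfloor64\log(1/\varepsilon_0)/\varepsilon_0^2\rfloor\}$.

**Algorithm 1 (CwG, from BKK).** Hire candidate $t$ exactly when $B_t>0$ and $X_t\ge p_t$, where $p_t$ is chosen as follows.

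- *First phase* ($\tau>\tau_0$). If $W_t$ contains a gap quantile, $p_t$ is the one nearest to $c_t$. Otherwise $p_t=c_t$.
- *Second phase* ($\tau\le\tau_0$). The threshold stays fixed at $c_{T-\tau_0+1}$.

### 4.2. Performance Analysis

Define
$$G_\beta(T)=\begin{cases}(1+1/\beta)\,(\log T)^{\frac12+\frac1{2(1+\beta)}}\,T^{\frac12-\frac1{2(1+\beta)}},&\beta>0,\\ (\log T)^2,&\beta=0.\end{cases}$$

**Theorem 2 (Upper bound).** *Let $F$ be $(\beta,\varepsilon_0,\delta)$-clustered with constant $L$. For all $T\ge1$ and $B\in\{1,\dots,T\}$,*
$$\mathrm{Regret}(B,T;\mathsf{CwG})\le\sum_{\tau=2}^T\Big[L(2r_\tau)^{1+\alpha}+2\delta r_\tau+2\tau^{-4}\Big]+\frac{\sqrt{\tau_0}}2. \tag{1}$$
*In particular,*
$$\mathrm{Regret}(B,T;\mathsf{CwG})\le16(L+1)\,G_\beta(T)+6\delta\sqrt{T\log T}+\frac{4\sqrt{\log(1/\varepsilon_0)}}{\varepsilon_0}. \tag{2}$$

*Discussion of Theorem 2.* Bound (2) is Theorem 2 of BKK, for the same policy and with the same dependence on $T,\beta,\delta$ and $\varepsilon_0$. Each summand of (1) has a direct meaning. A candidate lands in the window with probability at most $2r_\tau$, and a mistake there costs at most $L(2r_\tau)^\alpha+\delta$. The hindsight threshold escapes the window with probability at most $2\tau^{-4}$. Appendix B gives the proof.

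BKK do not display $L$, and their proof takes it to be one. Some dependence on $L$ is necessary. The proof of Theorem 1 uses $Q$ only at distance at least $4/\sqrt T$ from $\frac12$. Making $Q$ linear on each side within that distance gives a $(0,\frac12,0)$-clustered distribution, with large $L$, that obeys the same polynomial lower bound at horizon $T$.

Setting $L=\delta=0$ in (1) recovers bounded regret for discrete distributions.

**Corollary 1.** *Suppose $F$ has finite support and smallest mass $\varepsilon_0$, and each atom is taken as a cluster. Then the regret of CwG is at most $1+4\sqrt{\log(1/\varepsilon_0)}/\varepsilon_0$.*

### 4.3. Sharpness of the Logarithmic Factors

**Proposition 1 (cf. Zhang 2026a).** *Let $\beta\ge0$ and $F=F_\beta$. There is $\kappa_\beta>0$ such that, for all sufficiently large $T$, some budget $B$ satisfies $\mathrm{Regret}(B,T;\pi)\ge\kappa_\beta G_\beta(T)$ for every online policy $\pi$.*

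*Discussion of Proposition 1.* A policy that spends spare budget early on low candidates risks a late surge of high ones, and each resulting mistake costs the width of the gap. It must therefore carry spare budget of order $\sqrt{m\log T}$ into the last $m$ periods. This quantity replaces $\sqrt m$ in the argument for Theorem 1. Appendix C gives the proof.

## 5. Conclusion

The regret spectrum of BKK follows from two elementary inequalities. Lemma 1 says that no policy can do well at two nearby quantile levels at once. Inequality (8) confines the losses of CwG to a window known in advance. Both rely on the candidates being totally ordered, and we do not know whether equally short arguments exist for several resources. The remaining theorem of BKK transfers one-period guarantees to a simulation-based policy in that wider setting. For completeness, Appendix D condenses its proof.

# Appendix

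## A. Proof of Theorem 1

Fix a policy. Let $N(q)$ be the number of candidates with $X_t>q$, and let $H(q)$ be the number of them hired. The hindsight solution hires $\min\{B,N(q)\}$ of them. Put
$$R(q)=\mathbb E\big[\min\{B,N(q)\}-H(q)\big],\qquad \rho(u)=R(\tfrac12-u)+R(\tfrac12+u).$$
The quantity in brackets is always nonnegative.

We have $\theta_t=\int_0^1\mathbf 1\{\theta_t>v\}\,dv$, and $\theta_t>v$ exactly when $X_t>F(v)$. Hence the regret equals $\int_0^1R(F(v))\,dv$. For $F=F_\beta$, the gap contributes $\frac12R(\frac12)$. Elsewhere substitute $v=Q(\frac12\pm u)$, for which $|dv/du|=2^\alpha\alpha u^{\alpha-1}/4$. This gives
$$\mathrm{Regret}(B,T;\pi)\ \ge\ \frac12R(\tfrac12)+\frac\alpha4\int_0^{1/2}\rho(u)\,u^{\alpha-1}\,du. \tag{3}$$

**Lemma 1 (Two levels).** *Let $0<u<\frac12$, $|B-T/2|\le uT/2$ and $m\in\{1,\dots,T\}$. Let $b$ be the budget left for the last $m$ candidates, and let $S$ be the number of them with $X_t>\frac12$. Then*
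$$\rho(u)\ \ge\ \mathbb E|S-b|-2um-\frac{e^{-u^2T/2}}{u}.$$

*Proof.* Write $N_\pm=N(\frac12\pm u)$ and $H_\pm=H(\frac12\pm u)$. Let $S_\pm$ count the last $m$ candidates with $X_t>\frac12\pm u$, so that $S_+\le S\le S_-$. The policy hires at most $b$ of the last $m$ candidates and exactly $B-b$ earlier ones. Therefore
$$N_+-H_+\ge(S_+-b)^+,\qquad B-H_-\ge(b-S_-)^+ .$$
The right sides add up to the distance from $b$ to $[S_+,S_-]$, which is at least $|S-b|-(S_--S_+)$. Also $\mathbb E(S_--S_+)=2um$. Using $\min\{B,N\}=N-(N-B)^+=B-(B-N)^+$, we obtain
$$\rho(u)\ge\mathbb E|S-b|-2um-\mathbb E(N_+-B)^+-\mathbb E(B-N_-)^+ .$$
Put $a=uT/2$. Then $\mathbb EN_++a\le B\le\mathbb EN_--a$. By Hoeffding's inequality, each of the last two expectations is at most
$$\int_a^\infty e^{-2x^2/T}dx\le\int_a^\infty\frac xa\,e^{-2x^2/T}dx=\frac{e^{-u^2T/2}}{2u}.\qquad\square$$

*Proof of Theorem 1.* Let $4/\sqrt T\le u\le1/16$ and $m=\lceil(16u)^{-2}\rceil$. The hypotheses of Lemma 1 hold.

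The variable $Z=2S-m$ is a sum of $m$ independent uniform signs, so $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt m/2$. Since $S$ is independent of $b$ and has median $m/2$,
$$\mathbb E|S-b|\ge\mathbb E|S-m/2|\ge\sqrt m/4. \tag{4}$$
Put $y=16u\sqrt m\in[1,\sqrt2]$, so that $y(2-y)\ge\frac34$. Lemma 1, (4) and $e^{-8}<1/512$ give
$$\rho(u)\ \ge\ \frac{y(2-y)}{128u}-\frac{e^{-8}}u\ \ge\ \frac1{256u}. \tag{5}$$
By (3) and (5),
$$\mathrm{Regret}(B,T;\pi)\ge2^{-10}\alpha\int_{4/\sqrt T}^{1/16}u^{\alpha-2}\,du .$$
Recall that $T\ge2^{24}$. If $\beta=0$, the integral equals $\log(\sqrt T/64)\ge\frac14\log T$. If $\beta>0$, the bound $u^\alpha\ge T^{-\alpha/2}$ shows that it is at least $T^{-\alpha/2}(\sqrt T/4-16)\ge\frac18T^{(1-\alpha)/2}$. $\square$

## B. Proof of Theorem 2

*The window.* In the first phase,
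$$W_t\text{ contains }p_t,\text{ and }W_t\setminus\{p_t\}\text{ contains no gap quantile.} \tag{6}$$
This is clear if $n=0$. If $n\ge1$, then $\varepsilon_0\le\frac12$, and it suffices to check that $2r_\tau<\varepsilon_0$. Let $x=64\log(1/\varepsilon_0)/\varepsilon_0^2$. Since $\varepsilon^6\log(1/\varepsilon)$ increases on $(0,\frac12]$, we have $x\le\varepsilon_0^{-8}$. As $\tau>x>e$, it follows that $(2r_\tau)^2<8(\log x)/x\le\varepsilon_0^2$.

In particular, if $B_t=\tau$, then $c_t=0$, the window contains no gap quantile, and the candidate is hired. So $0\le B_t\le\tau$ throughout the first phase and at the start of the second.

*One-period losses.* Let $V_t$ be the sum of the $B_t$ largest of $\theta_t,\dots,\theta_T$, with $V_{T+1}=0$. Put
$$\ell_t=V_t-V_{t+1}-\theta_t\mathbf 1\{t\text{ is hired}\}.$$
By telescoping, the regret is $\sum_t\mathbb E\ell_t$.

*First phase.* Condition on $B_t$. If $B_t\in\{0,\tau\}$, then $\ell_t=0$. Otherwise $\tau\ge2$, and we let $Y_t$ be the $B_t$-th largest of $X_{t+1},\dots,X_T$. The best $B_t-1$ future abilities appear in both $V_t$ and $V_{t+1}$. Cancelling them leaves
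$$\ell_t=\max\{Q(X_t),Q(Y_t)\}-\begin{cases}Q(X_t),&X_t\ge p_t,\\ Q(Y_t),&X_t<p_t.\end{cases} \tag{7}$$
Discard the null event $X_t=p_t$. By (7), $\ell_t=0$ unless $X_t$ lies strictly between $p_t$ and $Y_t$, in which case $\ell_t=|Q(X_t)-Q(Y_t)|\le1$. If in that case $Y_t\in W_t$, then the closed interval between $X_t$ and $Y_t$ lies in $W_t\setminus\{p_t\}$. By (6) it contains no gap quantile, so Definition 1(a) applies. Hence
$$\boxed{\ \ell_t\le\big(L(2r_\tau)^\alpha+\delta\big)\,\mathbf 1\{X_t\in W_t\}+\mathbf 1\{Y_t\notin W_t\}.\ } \tag{8}$$

The first event in (8) has probability at most $2r_\tau$. For the second, consider the $\tau$ quantiles $X_t,\dots,X_T$. If $Y_t>c_t+r_\tau$, at least $B_t$ of them exceed $c_t+r_\tau$. If $Y_t<c_t-r_\tau$, at least $\tau-B_t$ of them lie below $c_t-r_\tau$. In either case a binomial count exceeds its mean by at least $\tau r_\tau$. Hoeffding's inequality bounds the total probability by $2e^{-2\tau r_\tau^2}=2\tau^{-4}$. Thus $\mathbb E\ell_t$ is at most the summand in (1).

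*Second phase.* Suppose $\tau_0\ge1$, and condition on the budget $b$ at the start of this phase. Its losses sum to the total of its $b$ best abilities minus the total it hires. The number $M$ of candidates who clear the fixed threshold is binomial with $\tau_0$ trials and mean $b$. The policy hires $\min\{M,b\}$ of the top $M$ candidates, so it misses at most $|M-b|$ of the top $b$. The expected loss is therefore at most $\mathbb E|M-b|\le\sqrt{\operatorname{Var}M}\le\sqrt{\tau_0}/2$. This proves (1).

*Summation.* For $2\le\tau\le T$,
$$2\tau^{-4}\le\tau^{-1}\le(2r_\tau)^{1+\alpha}\le8(\log T)^{(1+\alpha)/2}\,\tau^{-(1+\alpha)/2}.$$
By comparison with an integral, $\sum_{\tau=2}^T\tau^{-(1+\alpha)/2}$ is at most $\log T$ if $\beta=0$, and at most $2(1+1/\beta)T^{(1-\alpha)/2}$ if $\beta>0$. Likewise $\sum_{\tau=2}^T2r_\tau\le6\sqrt{T\log T}$. Together with the definition of $\tau_0$, these bounds give (2). $\square$

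## C. Proof of Proposition 1

We keep the notation of Appendix A, and call a candidate *high* if $X_t>\frac12$ and *low* otherwise. Set
$$k=\Big\lfloor\frac\alpha{20}\log T\Big\rfloor,\qquad B=\Big\lceil \frac T2+\sqrt{kT}\Big\rceil,\qquad u_0=4\sqrt{k/T},\qquad u_1=T^{-1/2+\alpha/4}.$$
Take $T$ large enough that $k\ge2^{14}$ and $2u_0\le u_1\le1/64$. For $u\in[u_0,u_1]$, put
$$h=\lfloor1/(64u)\rfloor,\qquad m=kh^2,\qquad s=kh/8 .$$
Then $1/(128u)\le h\le\sqrt{T/k}/256$. Hence $m<T$ and $2s\le B-T/2\le uT/2$, so Lemma 1 applies.

*A late surge.* The Paley–Zygmund inequality states that $\mathbb P(Z^2\ge\frac14\mathbb EZ^2)\ge\frac9{16}(\mathbb EZ^2)^2/\mathbb EZ^4$. Apply it to a sum of $h^2$ independent uniform signs and use symmetry. A block of $h^2$ candidates then contains at least $h^2/2+h/4$ high ones with probability at least $3/32>1/11$. The last $m$ candidates form $k$ independent blocks, so
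$$\mathbb P(S\ge m/2+2s)\ge11^{-k}\ge T^{-\alpha/8}.$$

*Spare budget.* Let $A$ be the number of low candidates hired among the first $T-m$, and let $\mathcal E=\{b<m/2+s,\ A>s\}$. If $\mathcal E$ and the surge both occur, the policy hires more than $s$ low candidates and rejects more than $s$ high ones. Then $\min\{B,N(\frac12)\}-H(\frac12)>s$. The two events are independent, so
$$s\,\mathbb P(\mathcal E)\le T^{\alpha/8}R(\tfrac12).$$
With probability at least $\frac12$, at most half of the first $T-m$ candidates are high. In that case $b+A\ge B-(T-m)/2\ge m/2+2s$, so either $b\ge m/2+s$ or $\mathcal E$ occurs. By Jensen's inequality, applied conditionally on $b$,
$$\mathbb E|S-b|\ge\mathbb E|m/2-b|\ge s\big(\tfrac12-\mathbb P(\mathcal E)\big)\ge\frac s2-T^{\alpha/8}R(\tfrac12).$$
We have $2um\le s/4$ and $s/4\ge2^{-12}k/u$. Lemma 1 therefore gives
$$\rho(u)\ge\frac{2^{-12}k-1}{u}-T^{\alpha/8}R(\tfrac12). \tag{9}$$

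*Integration.* If $R(\frac12)\ge T^{1/2-3\alpha/8}$, the first term of (3) already exceeds $G_\beta(T)$ for large $T$. Otherwise $T^{\alpha/8}R(\frac12)\le1/u_1\le1/u$, and (9) gives $\rho(u)\ge2^{-13}k/u$ on $[u_0,u_1]$. By (3),
$$\mathrm{Regret}(B,T;\pi)\ge2^{-15}\alpha k\int_{u_0}^{u_1}u^{\alpha-2}\,du .$$
For $\beta=0$, the integral is $(\frac14+o(1))\log T$. For $\beta>0$, it is at least $u_0^\alpha(1/u_0-1/u_1)\ge\frac18(T/k)^{(1-\alpha)/2}$. Since $k\sim(\alpha/20)\log T$, both cases give a positive multiple of $G_\beta(T)$. $\square$

## D. The Transfer Theorem for RAMS

This appendix is independent of the others. The argument is that of BKK's Theorem 3, with a variance bound in place of their high-probability event.

Let the requests $\theta_t$ be i.i.d., the budget a vector, and the action set $\mathcal A$ finite. Action $a$ earns $w(\theta_t,a)$ and consumes $z(\theta_t,a)$, and a null action is always feasible. Let $V_t(b)$ be the best reward obtainable in hindsight from $\theta_t,\dots,\theta_T$ with budget $b$. For feasible $a$, put
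$$\ell_t(b,a)=V_t(b)-w(\theta_t,a)-V_{t+1}\big(b-z(\theta_t,a)\big)\ge0 .$$
At time $t$, the policy RAMS (Repeatedly Act using Multiple Simulations) simulates $K_t$ independent futures. It takes a feasible action maximizing the simulated average of $w+V_{t+1}$, which is the same as minimizing the simulated average of $\ell_t$.

**Proposition 2.** *Suppose that $\ell_t\le\mathcal C$ always, and that some online rule has $\mathbb E\,\ell_t(b,a_t)\le\Delta_t$ for every $t$ and every budget $b$. Then*
$$\mathrm{Regret}(B,T;\mathsf{RAMS})\le\sum_{t=1}^T\Delta_t+\frac{|\mathcal A|\,\mathcal C}2\sum_{t=1}^TK_t^{-1/2}.$$

This implies the bound of BKK, which has $K_t^{-1/\eta}$ with $\eta>2$.

*Proof.* Given $B_t$ and $\theta_t$, let $g_t(a)$ be the mean of $\ell_t(B_t,a)$, and let $\hat g_t(a)$ be its simulated average. The action $\hat a_t$ of RAMS is independent of the true future, so by telescoping the regret is $\sum_t\mathbb E\,g_t(\hat a_t)$. Since $\hat a_t$ minimizes $\hat g_t$,
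$$g_t(\hat a_t)\le\min_ag_t(a)+\sum_a|\hat g_t(a)-g_t(a)|,$$
where $a$ ranges over feasible actions. The minimum has mean at most $\Delta_t$. Each $\hat g_t(a)$ is conditionally unbiased with variance at most $\mathcal C^2/(4K_t)$, so each term of the sum has mean at most $\mathcal C/(2\sqrt{K_t})$. $\square$
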